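# Rigidity and Abundance of Universal Informational Complements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite information structures whose signals are weak complements in every decision problem. Anunrojwong (2018) described these universal complements as variants of the exclusive-or (XOR). We strengthen the part of that description which is true and show how far the rest fails. First, we classify the structures that remain universal complements after arbitrary partial disclosures by individual traders. For at least two nontrivial signals and a full-support prior, with no restriction on the finite alphabets or the noise, these are exactly the noisy XORs whose prior is a product distribution reweighted by parity. Second, we show that under a fixed prior XOR is not special at all. All but an exponentially small fraction of Boolean functions of $n$ bits give universal complements on an open set of full-support priors. These priors depend on the function and are exponentially close to uniform. Third, for two signals that determine the outcome, we reduce universal complementarity to a single inequality.

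# Chapter 1. Introduction

A forecast can be worth more to someone who already holds another forecast. Whether it is usually depends on the decision being made. For some collections of signals, however, marginal values increase in every decision problem. Chen and Waggoner (2016) call such signals *universal complements* and ask for a characterization.

The question matters to the designer of a prediction market, who chooses the scoring rule but inherits the traders' information. Under universal complements, no scoring rule makes a signal strictly less valuable when other signals are already known. If only a few rigid structures had this property, the designer could check for them and otherwise ignore the obstruction.

The familiar example is the XOR of two bits. The main theorem of Anunrojwong (2018), his Theorem 3.10, says that XOR is essentially the only example. It concerns nontrivial signals that determine the outcome, and it makes two assertions.

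1. If binary signals are universal complements under *one* full-support prior, the outcome is their XOR or its negation.
2. If signals are universal complements under *every* full-support prior, they must be binary, and the same conclusion holds.

We show that the second assertion follows from a much weaker hypothesis, allows arbitrary noise, and has an exact converse. The first is correct for two signals but false for every larger number, and almost every Boolean function yields a counterexample.

## 1.1 Overview and Contribution

Chapter 2 gives the model. Complements always means weak complements, and all alphabets are finite.

Chapter 3 treats a fixed prior and an outcome determined by the signals. Theorem 3.1 gives a necessary inequality for any number of signals, which for two signals is also sufficient. Proposition 3.3 gives an explicit counterexample to assertion 1 for every $n\ge3$, with independent and identically distributed bits. Our first main result is Theorem 3.4. Assertion 1 allows two Boolean functions of $n$ nontrivial signals, whereas the true number is $(1-e^{-\Omega(n)})2^{2^n}$. Each of the functions counted works on an open set of nearly uniform priors.

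The proof of assertion 1 fails at its inductive step, which conditions on the value of a signal. Complementarity controls an average over these values and need not hold for each one. Chapter 4 therefore studies complements that survive disclosure. Our second main result, Theorem 4.1, classifies them for nontrivial signals and full-support priors, determining both the outcome and the prior. For $n$ bits, its hypothesis involves an $n$-dimensional family of priors, while that of assertion 2 involves all $2^n-1$ dimensions. It also applies to a single arbitrary noise distribution, while the noisy extension in Anunrojwong (2018, Theorem 3.12) assumes complementarity for every mixture of a list of deterministic outcomes.

Chapter 5 lists open problems. Appendix A proves Theorem 3.4.

## 1.2 Related Work

The closest work is Anunrojwong (2018). He proves that the XOR of two bits gives universal complements under every prior. We use his pyramid-shaped test function in Theorem 3.1, whose two-signal, two-outcome case is equivalent to an application of his Corollary 3.6. We also use his idea of letting priors degenerate onto $2\times2$ subtables.

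Börgers et al. (2013) characterize two universally complementary signals through a Blackwell comparison of auxiliary signals, and solve the case of binary signals and binary states explicitly. Chen and Waggoner (2016) give the definition for many signals and a sufficient condition for two. Anunrojwong et al. (2019) and Shah et al. (2026) study two signals in a fixed decision problem. Our persistence condition is related to the rectangle substitutes of Frongillo et al. (2021), which also impose an inequality after partial disclosures.

The construction in Theorem 3.4 removes the low-degree Fourier part of a random function. The fact that discarding a small part of the spectrum preserves the signs of a random function comes from work on threshold degree (O'Donnell and Servedio, 2008). We also use Talagrand's (1995) concentration inequality and Cramér's exponential change of measure (see Feller, 1943).

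# Chapter 2. Definitions and Background

## 2.1 Information Structures and Complements

Signals $A_1,\dots,A_n$ take values in finite sets $\mathcal A_1,\dots,\mathcal A_n$, and the outcome $E$ takes finitely many values. An *information structure* consists of a prior $P$ on signal profiles and a conditional distribution $W(a)\in\Delta_E$ of the outcome at each profile $a$. The prior has *full support* if every profile has positive probability. Signal $i$ is *nontrivial* if $|\mathcal A_i|\ge2$ and, for any two of its values $b\ne b'$, some $a_{-i}$ has $W(b,a_{-i})\ne W(b',a_{-i})$.

A decision problem is represented by its convex expected score function $G:\Delta_E\to\mathbb R$ (Chen and Waggoner, 2016). The value of the signals in $S\subseteq[n]$ is
$$\mathcal V(S)=\mathbb E\,G(p_{A_S}),$$
where $p_{a_S}$ is the posterior on $E$ given $A_S=a_S$. We write $S+i$ for $S\cup\{i\}$ and $y_+$ for $\max(y,0)$.

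**Definition 2.1 (Universal Complements).** The signals are *complements* for $G$ if
$$\mathcal V(S+i+j)+\mathcal V(S)\ge \mathcal V(S+i)+\mathcal V(S+j)\tag{2.1}$$
for every $S$ and all distinct $i,j\notin S$. They are *universal complements* if this holds for every convex $G$.

Adding an affine function to $G$ does not affect (2.1). When $E$ is binary, a posterior is described by its mean $\mu$. On the finitely many means that occur, $G$ agrees with an affine function plus a nonnegative combination of functions $(\mu-t)_+$. It then suffices to test these functions.

## 2.2 Tilts and Persistence

Suppose traders make public announcements, each depending on the speaker's signal, earlier announcements and private randomness. The likelihood of a transcript factors as $\prod_i\lambda_i(a_i)$. This is the rectangle property familiar from communication complexity.

**Definition 2.2 (Persistent Universal Complements).** A *tilt* of $P$ is a prior
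$$P^\lambda(a)\propto P(a)\prod_i\lambda_i(a_i)$$
with positive weights $\lambda_i$. The signals are *persistent universal complements* if they are universal complements under $(P^\lambda,W)$ for every tilt.

Every tilt arises from announcements. Scale the weights to be at most one, let trader $i$ say "yes" with probability $\lambda_i(A_i)$, and condition on everyone saying "yes."

# Chapter 3. Universal Complements Under a Fixed Prior

Throughout this chapter, the signals determine the outcome.

## 3.1 An Exact Test for Two Signals

Discard outcomes of probability zero and define
$$\tau(S)=\sum_{a_S}\min_e \mathbb P(A_S=a_S\mid E=e).$$
This is the Doeblin coefficient of $A_S$. It measures the overlap of the distributions of $A_S$ under different outcomes.

**Theorem 3.1.** *Let $E=f(A_1,\dots,A_n)$ take $d\ge2$ values with positive probability, under any prior. If the signals are universal complements, then*
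$$\sum_{i=1}^n\tau([n]\setminus\{i\})\ge1,\tag{3.1}$$
*and consequently $d\le\max_i|\mathcal A_i|$. For $n=2$, the signals are universal complements if and only if (3.1) holds.*

*Proof.* Let $p$ be the distribution of $E$. The convex function $G(q)=-\min_e q(e)/p(e)$ has $\mathcal V(S)=-\tau(S)$. In particular, $\mathcal V(\emptyset)=-1$ and $\mathcal V([n])=0$. Increasing marginal values give
$$\mathcal V([n])-\mathcal V(\emptyset)\le\sum_i\big(\mathcal V([n])-\mathcal V([n]\setminus\{i\})\big),$$
which is (3.1). Some summand is positive, so for some $i$ a single $a_{-i}$ is compatible with all $d$ outcomes. Hence $d\le|\mathcal A_i|$.

Now let $n=2$ and assume (3.1). Subtract an affine function from a given convex $G$ so that it vanishes at the vertices of $\Delta_E$. Then $G(p)\le0$. Any $q$ is a mixture of the vertices and $p$, with weight $\min_e q(e)/p(e)$ on $p$. Convexity gives $\mathcal V(\{i\})\le\tau(\{i\})G(p)$. Therefore
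$$\mathcal V(\{1\})+\mathcal V(\{2\})\le G(p)=\mathcal V(\emptyset)+\mathcal V(\{1,2\}).\qquad\square$$

The bound on $d$ is attained by the sum modulo $d$ of independent uniform signals. We also recover a result needed in Chapter 4.

**Corollary 3.2 (Anunrojwong, 2018).** *Two bits with $E=A_1\oplus A_2$ are universal complements under every full-support prior.*

*Proof.* Put $\alpha=\mathbb P(A_1=0\mid E=0)$ and $\beta=\mathbb P(A_1=0\mid E=1)$. The sum in (3.1) is
$$2-|\alpha-\beta|-|\alpha+\beta-1|=2-\max(|2\alpha-1|,|2\beta-1|)\ge1.\qquad\square$$

## 3.2 When the Outcome Is Not XOR

**Proposition 3.3.** *Let $n\ge3$, and let $A_1,\dots,A_n$ be independent bits, each equal to $1$ with probability $\alpha\in(0,1/n]$. Let $E$ indicate that exactly one bit equals $1$. Then the signals are universal complements.*

The signals are nontrivial, the prior has full support, and $E$ is neither XOR nor its negation. So this example contradicts assertion 1.

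*Proof.* Put $\bar\alpha=1-\alpha$. It suffices to consider an optional bet paying $E-t$, with $0\le t\le1$. By symmetry, we must show that its value is convex in the number $s$ of observed bits.

Let $k=n-s$. The posterior probability of $E=1$ is $k\alpha\bar\alpha^{k-1}$ after seeing no ones, $\bar\alpha^k$ after seeing one, and zero otherwise. For $s\ge1$ the first is at most the second, because $k\alpha\le\bar\alpha$. Thus one of three rules is optimal: never bet, bet after seeing exactly one $1$, or bet after seeing at most one $1$. This is also true for $s=0$. The value is
$$\max\big\{0,\ \ s\alpha\bar\alpha^{n-1}-t\,b_1(s),\ \ n\alpha\bar\alpha^{n-1}-t\,b_2(s)\big\},$$
where $b_1(s)=s\alpha\bar\alpha^{s-1}$ and $b_2(s)=\bar\alpha^s+b_1(s)$. For $0\le s<n$,
$$b_1(s+1)-b_1(s)=\alpha\bar\alpha^{s-1}\big(1-(s+1)\alpha\big),\qquad b_2(s+1)-b_2(s)=-\alpha b_1(s).$$
The first difference is nonnegative and decreasing. Hence $b_1$ is nondecreasing and concave, and so $b_2$ is concave. The value is a maximum of three convex sequences. $\square$

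## 3.3 Almost Every Boolean Function Admits Universal Complements

In this section, bits take values $\pm1$. We use the Fourier expansion $f=\sum_U\hat f(U)\chi_U$, where $\chi_U(x)=\prod_{i\in U}x_i$.

**Theorem 3.4.** *There is $c>0$ such that the following holds for all sufficiently large $n$. For all but an $e^{-cn}$ fraction of functions $f:\{\pm1\}^n\to\{\pm1\}$, there is a nonempty open set of priors $P$ on $\{\pm1\}^n$ such that*

1. *$|2^nP(x)-1|<2^{-n/100}$ for every $x$, and*
2. *with outcome $E=f(A)$, the signals are nontrivial and are universal complements under $P$.*

The full proof is in Appendix A. Its outline is as follows. We reweight the uniform prior slightly so that any set of fewer than $2n/5$ signals is uninformative. For larger sets, the posterior means are approximately Gaussian, with a standard deviation that is convex in the number of signals. Once only $O(\log n)$ signals remain hidden, they are approximately binomial instead. In both models (2.1) holds with a constant factor to spare.

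The main difficulty is that a decision problem can depend only on an exponentially rare posterior. We show that whenever $S+i$ or $S+j$ reaches a threshold at all, $S+i+j$ exceeds it often enough to absorb the approximation errors.

Some reweighting is necessary.

**Proposition 3.5.** *Under the exactly uniform prior, the fraction of Boolean functions that give universal complements tends to zero.*

*Proof.* Let $a,b,c$ be the Fourier coefficients of $f$ on $\{i\},\{j\},\{i,j\}$. With $G(\mu)=|\mu-\hat f(\emptyset)|$ and $S=\emptyset$, inequality (2.1) implies
$$|a|+|b|\le\mathbb E|ax_i+bx_j+cx_ix_j|\le\max(|a|,|b|)+|c|.$$
Thus $|c|\ge\min(|a|,|b|)$. Fix $k$ disjoint pairs and choose $f$ uniformly. By the central limit theorem, the $3k$ coefficients, multiplied by $2^{n/2}$, converge to independent standard Gaussians. The probability that all $k$ conditions hold tends to $(2/3)^k$, and $k$ is arbitrary. $\square$

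# Chapter 4. Persistent Universal Complements

We now allow arbitrary finite alphabets and an arbitrary conditional distribution $W$. For a profile of bits in $\{0,1\}$, write $\oplus a\in\{0,1\}$ for its parity. Call $W$ a *noisy XOR* if every signal is binary and $W(a)=\nu_{\oplus a}$ for two distinct distributions $\nu_0,\nu_1\in\Delta_E$.

**Theorem 4.1.** *Let $n\ge2$, let $P$ have full support, and let every signal be nontrivial. The following are equivalent.*

1. *The signals are persistent universal complements.*
2. *Under every tilt, they are complements in every decision problem with two actions.*
3. *$W$ is a noisy XOR, and for some $\theta>0$ and positive functions $\pi_i$,*
$$P(a)\propto\theta^{\oplus a}\prod_{i=1}^n\pi_i(a_i).\tag{4.1}$$

*Proof.* Clearly 1 implies 2.

**2 implies 3.** For a linear function $\ell$, the score $G=\ell_+$ comes from a problem with two actions. Its value function is
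$$\mathcal V(S)=\sum_{a_S}\Big(\sum_{a_{-S}}P^\lambda(a)\,\ell(W(a))\Big)_+,$$
which is continuous in the prior. So (2.1) also holds for nonnegative weights, provided no $\lambda_k$ is identically zero.

*Step 1: posteriors pair up.* Choose $i\ne j$, two values of each of these signals, labeled $0$ and $1$, and weights $\lambda_k$ for $k\ne i,j$. Let $\omega_{bc}$ be the tilted posterior on $E$ given $A_i=b$ and $A_j=c$. It does not depend on the positive weights given to $b$ and $c$. We claim that the four posteriors are all equal or form two equal pairs.

Otherwise, some extreme point of their convex hull occurs exactly once. Relabel so that it is $\omega_{00}$, and choose $\ell$ positive at $\omega_{00}$ and negative at the other three. Let $\lambda_i$ and $\lambda_j$ give weight $1$ to value $0$, weight $\varepsilon$ to value $1$, and zero to other values. Put $M_{bc}=P^\lambda(A_i=b,A_j=c)\,\ell(\omega_{bc})$. For small $\varepsilon>0$ we have $M_{00}>|M_{01}|+|M_{10}|+|M_{11}|$. At $S=\emptyset$, the left side of (2.1) minus the right side is then
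$$M_{00}+\sum_{b,c}M_{bc}-(M_{00}+M_{01})-(M_{00}+M_{10})=M_{11}<0.$$
This contradiction proves the claim.

*Step 2: the outcome.* Taking the other weights to be point masses, Step 1 applies to every $2\times2$ subtable of $W$. Fix $i$ and two of its values $b\ne b'$. By nontriviality, some $a_{-i}$ has
$$\{W(b,a_{-i}),W(b',a_{-i})\}=\{\nu,\nu'\},\qquad \nu\ne\nu'.$$
By Step 1, changing one coordinate of $a_{-i}$ preserves this unordered pair. The same pair therefore occurs for every $a_{-i}$.

Since $i,b,b'$ were arbitrary, $W$ is injective in each coordinate when the others are fixed. But $W(b,\cdot)$ takes at most two values, so every signal other than $i$ is binary. As $n\ge2$, all signals are binary. Now $W$ takes two values and changes whenever one bit changes. It is a noisy XOR.

*Step 3: the prior.* Suppose $n\ge3$. Choose distinct $i,j,k$, fix all other bits by point masses, and take $\lambda_k=(1,L)$. Let $o_{bc}$ be the odds under $P$ of $A_k=1$, given $A_i=b$, $A_j=c$ and the fixed bits. The tilted odds of $A_i\oplus A_j\oplus A_k=1$ in the four cases are
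$$Lo_{00},\qquad Lo_{11},\qquad \frac1{Lo_{01}},\qquad\frac1{Lo_{10}}.$$
The posterior on $E$ is an injective function of these odds, since $\nu_0\ne\nu_1$. For large $L$ the first two exceed the last two. Step 1 forces $o_{00}=o_{11}$ and $o_{01}=o_{10}$.

Thus the odds of $A_k$ given all other bits are unchanged when any two of those bits are flipped, so they depend only on the parity of those bits. Expand $\ln P=\sum_Uc_U\chi_U$ in the variables $x_i=(-1)^{a_i}$. The log odds of $A_k$ equal $-2\sum_{U\ni k}c_U\chi_{U\setminus\{k\}}$. Hence $c_U=0$ for $U\ni k$, unless $U=\{k\}$ or $U=[n]$. This holds for every $k$, so $\ln P$ has terms only of degrees $0$, $1$ and $n$. For $n=2$ that conclusion is automatic. Exponentiating gives (4.1).

**3 implies 1.** The family (4.1) is closed under tilts, so it suffices to prove universal complementarity. Put $X=\oplus A$. Each posterior on $E$ is a fixed affine image of the posterior on $X$. Composition with an affine map preserves convexity, so we may assume $E=X$.

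First let $\theta=1$, so that the bits are independent. Fix $S,i,j$ and condition on $A_S=a_S$. Then $X=A_i\oplus A_j\oplus X'$, with $X'$ independent of $(A_i,A_j)$. The four posteriors on $X$ in (2.1) are images, under one affine map, of the corresponding posteriors on $A_i\oplus A_j$. Corollary 3.2 gives the conditional inequality. Averaging over $a_S$ gives (2.1).

For general $\theta$, we use the fact that universal complementarity does not depend on the prior over outcomes, which is implicit in the Blackwell comparison of Börgers et al. (2013). The homogeneous extension $\tilde G(y)=(y_0+y_1)G\big(y/(y_0+y_1)\big)$ is convex, and
$$\mathcal V(S)=\sum_{a_S}\tilde G\big(\mathbb P(a_S,X=0),\mathbb P(a_S,X=1)\big).$$
So the value function for $\theta$ and $G$ is a positive multiple of the value function for independent bits and the convex score $q\mapsto\tilde G(q_0,\theta q_1)$. $\square$

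**Corollary 4.2.** *Let $n\ge2$, and fix $W$ with nontrivial signals.*

1. *The signals are universal complements under every full-support product prior if and only if $W$ is a noisy XOR.*
2. *They are universal complements under every full-support prior if and only if $W$ is a noisy XOR and $n=2$.*

*Proof.* The full-support product priors are the tilts of the uniform prior, which gives part 1. In part 2, Theorem 4.1 requires exactly that $W$ be a noisy XOR and that every full-support prior have the form (4.1). That family has dimension $n+1$. It contains every full-support prior when $n=2$, and $n+1<2^n-1$ when $n\ge3$. $\square$

In particular, the converse stated in Anunrojwong (2018, Appendix A.2.1), that XOR always gives universal complements, needs a restriction on the prior when $n\ge3$.

# Chapter 5. Discussion and Future Work

For nontrivial signals with full support, XOR describes complementarity that survives all partial disclosures. Under one prior, almost any Boolean outcome can be universally complementary, and the property can survive small changes in that prior. A designer therefore cannot rule it out merely by checking that the outcome is not a parity.

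Three questions remain open here.

- Which Boolean functions, exactly, admit a full-support prior giving universal complements? The AND of two bits does not, by Theorem 3.1.
- How many admit an independent prior? Proposition 3.3 gives examples, but Theorem 3.4 does not provide independent priors.
- Which additional structures are persistent when some profiles have probability zero?

# Appendix A. Full Proof of Theorem 3.4

Throughout, $n$ is large, $c$ and $C$ are positive absolute constants that may change between occurrences, and asymptotic estimates are uniform in sets and thresholds. We use the standard Hoeffding, Bernstein and Berry–Esseen inequalities, together with the following result.

**Talagrand's inequality (1995).** *If $\xi$ is a vector of independent uniform signs and $F$ is convex and $L$-Lipschitz in the Euclidean norm, then $\mathbb P(|F(\xi)-\operatorname{Med}F|>yL)\le4e^{-y^2/16}$ for $y>0$.*

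Integrating this bound shows that the median and $(\mathbb EF^2)^{1/2}$ differ by at most $8L$ when $F\ge0$.

## A.1 The Construction

Write $\mathbb E_x$ for the uniform average over $\{\pm1\}^n$. For a function $g$ on the cube, let $g_R$ be its uniform average over the coordinates outside $R$. This operation retains exactly the Fourier terms with $U\subseteq R$.

Set
$$D=\lceil2n/5\rceil,\qquad\eta=2^{-n/80},\qquad\zeta=\sqrt{2.2n},\qquad\gamma=10^{-3}.$$
Let $\xi$ consist of independent uniform signs $f(x)$, for $x\in\{\pm1\}^n$, and $\epsilon_U$, for $|U|=D$. Define
$$h=\sum_{|U|>D}\hat f(U)\chi_U+2^{-n/2}\sum_{|U|=D}\epsilon_U\chi_U,\qquad w=fh.$$
When $w>0$, let $P_h$ be the prior proportional to $w$. Since $wf=h$, the posterior mean of $E$ given $x_R$ is $\mu_R=h_R/w_R$. The value of $R$ for the score $(\mu-t)_+$ is a positive constant times
$$\Psi_R(t)=\mathbb E_x(h_R-tw_R)_+.$$

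Given a triple $(S,i,j)$, put $T=S+i+j$. Call $|T|$ its *level*, and call $S+i$ and $S+j$ its *middle sets*. We must prove
$$\Psi_T(t)+\Psi_S(t)\ge\Psi_{S+i}(t)+\Psi_{S+j}(t).\tag{A.1}$$
It suffices to treat $0\le t<1$ for both $E$ and $-E$, because $(\mu-t)_+$ and $(t-\mu)_+$ differ by an affine function.

Call a triple *firm* at a full-support prior if, for both $E$ and $-E$ and every $t\in[0,1)$, either all posterior means of both middle sets are less than $t$, or (A.1) is strict.

**Lemma A.1.** *If a triple is firm at $P$, it satisfies (2.1) for every convex $G$ and every prior in some neighborhood of $P$.*

*Proof.* Treat each sign of $E$ separately. Under full support, whether $\mu_R(x)=1$ depends only on $f$. Choose $t^*\in(0,1)$ above all other posterior means of the four sets. It remains above them near $P$. On $[t^*,1)$, all four values are then proportional to $1-t$, so only $t\in[0,t^*]$ needs checking. Each alternative in the definition of firmness implies (A.1) and is an open condition in $(t,P)$. Compactness of $[0,t^*]$ gives the neighborhood. $\square$

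## A.2 The Gaussian and Binomial Comparisons

For $r\ge D$, define
$$m_r=\sum_{k\ge D}\binom rk,\qquad\sigma_r^2=2^{-n}m_r,\qquad\Gamma_r(t)=\mathbb E(\sigma_rZ-t)_+,$$
where $Z$ is standard Gaussian. The Fourier coefficients of $f$ are uncorrelated, each with variance $2^{-n}$. So for $|R|=r$, the value $h_R(x)$ is a linear form in $\xi$ with variance $\sigma_r^2$.

**Lemma A.2.** *Let $s=D+u\le n$ with $u\ge1$, and put $v=\min(1/2,u/s)$. Then:*

*(a) $1/(n+2)\le m_{s-1}/m_s\le v$.*

*(b) $\ln m_s\ge1.109\,vn-\ln(n+1)$.*

*(c) If $u\ge5$, then $\Gamma_s(t)+\Gamma_{s-2}(t)\ge2.01\,\Gamma_{s-1}(t)$ for $t\ge0$.*

*Proof.* Pascal's rule gives $m_r=2m_{r-1}+\binom{r-1}{D-1}$ for $r>D$. Since $m_{r-1}\ge\binom{r-1}D$, the ratio $\rho_r=m_r/m_{r-1}$ satisfies
$$2\le\rho_r\le2+\frac D{r-D}.\tag{A.2}$$
Also, $1/\rho_s$ is the probability that a uniformly chosen subset of $[s]$ of size at least $D$ omits $s$. By symmetry, this is at most $u/s$. This proves (a).

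The binary entropy in bits satisfies $H(v)\ge4v(1-v)$. We have $m_s\ge2^{sH(v)}/(s+1)$: use $m_s\ge\binom su$ if $u\le s/2$, and $m_s\ge2^{s-1}$ otherwise. Now $s(1-v)\ge D\ge2n/5$ and $1.6\ln2>1.109$ give (b).

For (c), we first show that $\sigma_s+\sigma_{s-2}\ge2.02\,\sigma_{s-1}$. This is clear if $\rho_s\ge5$. Otherwise (a) gives $D<4u$, and (A.2) gives $y:=1/\rho_{s-1}\in[1/7,1/2]$. The recurrence implies $m_s-2m_{s-1}\ge m_{s-1}-2m_{s-2}$, so $\rho_s\ge3-2y$. Hence
$$\frac{\sigma_s+\sigma_{s-2}}{\sigma_{s-1}}\ge\sqrt{3-2y}+\sqrt y>2.02,$$
as the middle expression is concave and exceeds $2.02$ at both endpoints.

The function $g(\sigma)=\mathbb E(\sigma Z-t)_+$ is convex and nondecreasing for $\sigma\ge0$, with $g(0)=0$. Therefore
$$g(\sigma_s)+g(\sigma_{s-2})\ge2g(1.01\sigma_{s-1})\ge2.02\,g(\sigma_{s-1}).\qquad\square$$

Let $X_M$ be the mean of $M$ independent uniform signs, and put $B_M(t)=\mathbb E(X_M-t)_+$.

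**Lemma A.3.** *For $N\in\{1,2,4,\dots\}$ and $0\le t\le1$, we have $B_N(t)+B_{4N}(t)\ge2.01\,B_{2N}(t)$.*

*Proof.* Put $K_M(y)=\mathbb E[X_M\mathbf 1\{X_M>y\}]$. For $t>0$, exchanging expectation and integration gives
$$B_M(t)=t\int_t^1K_M(y)\,y^{-2}\,dy.$$
Let $\Delta=K_N+K_{4N}-2.01K_{2N}$. It suffices to show that $\int_t^1\Delta(y)y^{-2}\,dy\ge0$ for $t>0$, since $t=0$ follows by continuity. For $N=1$, we have $\Delta\ge1/2+1/16-2.01/4>0$ on $[0,1)$.

For even $M$, put $c_M=2^{-M}\binom M{M/2}$, and let $\varrho(v)=(1-v)/(1+v)$. De Moivre's telescoping identity $\frac{2l-M}M\binom Ml=\binom{M-1}{l-1}-\binom{M-1}l$ gives, for $2j/M\le y<2(j+1)/M\le1$,
$$K_M(y)=2^{-M}\binom{M-1}{M/2+j}=\frac{c_M}2\prod_{l=1}^j\varrho(2l/M).\tag{A.3}$$
Since $c_{M+2}/c_M=(M+1)/(M+2)$, the sequence $Mc_M^2$ increases and $(M+1)c_M^2$ decreases.

Let $N\ge2$. Partition $[0,1)$ into intervals $J_k=[k/(2N),(k+1)/(2N))$. For $y\in J_k$, put $j=\lfloor(k+2)/4\rfloor$. From (A.3) and $\varrho(v)\le e^{-2v}$,
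$$a:=\frac{K_{2N}(y)}{K_N(y)}=\frac{c_{2N}}{c_N}\prod_{l=1}^j\varrho\Big(\frac{2l-1}N\Big)\le\sqrt{\frac{N+1}{2N+1}}\,e^{-2j^2/N}.$$
If $j^2\ge N/4$, then $a\le\sqrt{3/5}\,e^{-1/2}<1/2.01$, so $\Delta(y)>0$.

Suppose $j^2<N/4$ and $N\ge32$. Then $k\le4j+1$ and $(4j+1)/(2N)<1/5$. Since $\varrho(v)\ge e^{-2.04v}$ on $[0,1/5]$,
$$b:=\frac{K_{4N}(y)}{K_{2N}(y)}\ge\frac1{\sqrt2}\prod_{l=1}^{2j+1}\varrho\Big(\frac{2l-1}{2N}\Big)\ge\frac1{\sqrt2}\,e^{-1.02(2j+1)^2/N}.$$
As $6j^2-1.02(2j+1)^2\ge-3.2$, we obtain $b/a^3\ge2^{-1/2}(65/33)^{3/2}e^{-0.1}>1.76$. The arithmetic-geometric mean inequality gives
$$\frac1a+b\ge4\Big(\frac b{27a^3}\Big)^{1/4}>2.02,$$
so again $\Delta(y)>0$.

The remaining cases are $k\le1$ for $N=2,4$ and $k\le5$ for $N=8,16$. Formula (A.3) gives the following values of $\lfloor10^4\Delta\rfloor$ on $J_k$.

| $N$ | $k=0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|---|
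| 2 | 98 | −449 | 1517 | | | | |
| 4 | 108 | −110 | 684 | | | | |
| 8 | 93 | 10 | 312 | 160 | 96 | 2 | |
| 16 | 72 | 42 | 152 | 82 | 63 | −8 | 235 |

Each negative entry has $k\ge1$ and is followed by a positive entry more than three times as large in absolute value. For $k\ge1$ we have $\int_{J_k}y^{-2}dy\le3\int_{J_{k+1}}y^{-2}dy$. Thus every integral from $t$ to $1$ is nonnegative. $\square$

## A.3 Uniform Approximation

For $0\le y\le1$, let $I(y)=\frac{1+y}2\ln(1+y)+\frac{1-y}2\ln(1-y)$. The standard binomial estimates are
$$\mathbb P(X_M\ge y)\le e^{-MI(y)},\qquad \mathbb P(X_M=y)\ge\frac{e^{-MI(y)}}{M+1},\tag{A.4}$$
where the second requires $y$ to be an atom of $X_M$.

Put $\bar\Phi(z)=\mathbb P(Z>z)$, $\psi(z)=\mathbb E(Z-z)_+$ and $Q_0(z)=\mathbb E(Z-z)_+^2$. For $z\ge-1$, up to absolute constant factors,
$$\bar\Phi(z)\asymp\frac{e^{-z^2/2}}{2+z},\qquad\psi(z)\asymp\frac{e^{-z^2/2}}{(2+z)^2},\qquad Q_0(z)\asymp\frac{e^{-z^2/2}}{(2+z)^3}.\tag{A.5}$$

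**Lemma A.4.** *With probability at least $1-e^{-cn}$, the following hold for all $x$ and $R$, where $r=|R|$ and $M=2^{n-r}$.*

*(a) $|w(x)-1|=|h(x)-f(x)|\le\eta$.*

*(b) $MI(|f_R(x)|)\le1.1n$, and $|h_R(x)|\le\zeta\sigma_r$ if $r\ge D$.*

*(c) For all $t\in[-1,1]$,*
$$|\mathbb E_x(f_R-t)_+-B_M(t)|\le\gamma B_M(t)+Cn2^{-r}.$$

*(d) If $D<r\le n-4\log_2n$, then for all $t\ge0$,*
$$|\Psi_R(t)-\Gamma_r(t)|\le\gamma\Gamma_r(t)+C(\sigma_r+t)\,n/m_r.$$

*Proof.* (a) The difference $h(x)-f(x)$ is a linear form in $\xi$ with variance at most
$$2\cdot2^{-n}\sum_{k\le D}\binom nk=O(e^{-n/50}).$$
This is exponentially smaller than $\eta^2$. Apply Hoeffding's inequality and a union bound over $x$.

(b) There are $3^n$ pairs $(R,x_R)$. By (A.4) and Hoeffding's inequality, each fails with probability at most $4e^{-1.1n}$. Now use $\ln3<1.1$.

(c) The $2^r$ values of $f_R$ are independent copies of $X_M$. The variable $(X_M-t)_+$ lies in $[0,2]$ and has variance at most $2B_M(t)$. For a fixed $t$, Bernstein's inequality gives the bound with failure probability at most $2e^{-3n}$. Take a union bound over $R$ and the atoms $t$ of $X_M$. Both functions being compared are affine between consecutive atoms, so the bound extends to all $t$.

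(d) Write $m=m_r$ and $Y=h_R/\sigma_r$, and put
$$Q(z)=\mathbb E_x(Y-z)_+^2,\qquad L(z)=\mathbb E_x(Y-z)_+.$$

*Step 1: the mean of $Q$.* Fix $x$. The coefficient of each $f(x')$ in $h_R(x)$ has absolute value at most $2^{-n}m=\sigma_r^2$, and that of each $\epsilon_U$ at most $2^{-n/2}$. So $Y(x)$ has variance one and coefficients bounded by $\kappa=\max(\sigma_r,m^{-1/2})$. Since $\sigma_r\le n^{-2}$ and $D\le m\le2^n$, we have $\kappa\ln m=o(1)$. We claim that
$$\mathbb P_\xi(Y(x)>y)=(1+o(1))\bar\Phi(y)\qquad(-1\le y\le2\sqrt{\ln m}).\tag{A.6}$$

For $y\le0$, this follows from Berry–Esseen. For $y>0$, reweight $\xi$ by $e^{yY(x)}$, under which the signs remain independent. Taylor expansion of $\ln\cosh$ and its derivatives shows that the normalizing constant is $\exp(y^2/2+O(\kappa^2y^4))$, the new mean of $Y(x)$ is $y+O(\kappa^2y^3)$, and its new variance is $1+O(\kappa^2y^2)$. By Berry–Esseen, the new distribution function of $Y(x)-y$ is uniformly within
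$$O(\kappa+\kappa^2y^2+\kappa^2y^3)=o\big(1/(1+y)\big)$$
of that of $Z$. Writing $\tilde{\mathbb E}$ for the new expectation,
$$\mathbb P_\xi(Y(x)>y)=(1+o(1))\,e^{-y^2/2}\,\tilde{\mathbb E}\big[e^{-y(Y(x)-y)}\mathbf 1\{Y(x)>y\}\big].$$
The function $v\mapsto e^{-yv}\mathbf 1\{v>0\}$ has total variation $2$ and Gaussian expectation $e^{y^2/2}\bar\Phi(y)\ge c/(1+y)$. This proves (A.6).

Beyond $2\sqrt{\ln m}$, both tails are at most $e^{-y^2/2}$. Integrating the tails against $2(y-z)$ over $y>z$ and averaging over $x$, we get
$$\mathbb E_\xi Q(z)=(1+o(1))Q_0(z)+O(1/m)\qquad(z\ge-1).$$

*Step 2: concentration.* Extend the linear map $\xi\mapsto Y$ to real vectors. Parseval's identity gives $(\mathbb E_xY^2)^{1/2}\le m^{-1/2}\|\xi\|_2$. Thus $\sqrt{Q(z)}$ is a convex, $m^{-1/2}$-Lipschitz function of $\xi$. By Talagrand's inequality,
$$\big|\sqrt{Q(z)}-\sqrt{\mathbb E_\xi Q(z)}\big|\le C\sqrt{n/m}$$
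except with probability $4e^{-4n}$. Take a union bound over $R$ and a grid of mesh $2^{-n}$ in $[-1,n]$. Both square roots are $1$-Lipschitz in $z$, so the estimate extends to the whole interval. Together with Step 1, for any fixed $\beta\in(0,1)$ and large $n$, it yields
$$|Q(z)-Q_0(z)|\le\beta^2Q_0(z)+C_\beta\,n/m\qquad(-1\le z\le n).\tag{A.7}$$

*Step 3: from $Q$ to $\Psi$.* Let $0\le z\le3\zeta$ and $\delta=\beta/(1+z)$. Since $Q(z)=2\int_z^\infty L$ and $L$ is nonincreasing,
$$\frac{Q(z)-Q(z+\delta)}{2\delta}\le L(z)\le\frac{Q(z-\delta)-Q(z)}{2\delta}.$$
By (A.5), $|(\ln\psi)'(y)|=\bar\Phi(y)/\psi(y)\le C(2+y)$ for $y\ge-1$. The corresponding quotients for $Q_0$ are therefore $(1+O(\beta))\psi(z)$. Also $Q_0(z-\delta)\le C\psi(z)/(1+z)$. Hence (A.7) gives
$$|L(z)-\psi(z)|\le C\beta\,\psi(z)+C'_\beta(1+z)\,n/m,$$
with $C$ independent of $\beta$. Fix $\beta$ so that $C\beta\le\gamma/2$.

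Finally, put $z=t/\sigma_r$, so that $\Gamma_r(t)=\sigma_r\psi(z)$. By (a),
$$\sigma_rL((1+\eta)z)\le\Psi_R(t)\le\sigma_rL((1-\eta)z).$$
For $z\le2\zeta$ we have $\psi((1\pm\eta)z)=(1+o(1))\psi(z)$, and (d) follows. For $z>2\zeta$, part (b) gives $\Psi_R(t)=0$, while $\psi(z)\le1/m$. So (d) holds there too. $\square$

## A.4 Completing the Proof

Replacing $\xi$ by $-\xi$ negates $f$ and $h$ and leaves $w$ unchanged. So with probability at least $1-e^{-cn}$, Lemma A.4 holds for both signs of the outcome. Fix such a $\xi$. We show that every triple of level $s\ge D$ is firm at $P_h$. The argument is the same for both signs.

At level $D$, the middle posterior means are zero and $h_T=\pm2^{-n/2}\chi_T$. Only $t=0$ needs checking, and there (A.1) is strict.

Now let $u=s-D\ge1$. Fix $t\in[0,1)$, and suppose that some middle posterior mean is at least $t$. By Lemma A.4(a,b),
$$t\le\zeta\sigma_{s-1}/(1-\eta).\tag{A.8}$$
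We prove that (A.1) is strict.

**Case 1: $u=1$.** Each middle set has $|h_R|=\sigma_D$. Hence $t\le2\sigma_D$, and the right side of (A.1) is at most $2\sigma_D$. On the other hand,
$$h_T=\chi_T\Big(\hat f(T)+\sigma_D\sum_{k\in T}\epsilon_{T\setminus\{k\}}x_k\Big).$$
The sum is symmetrically distributed, so $\mathbb E_x|h_T|\ge\sigma_D\mathbb E_x|\sum_{k\in T}x_k|\ge c\sigma_D\sqrt n$. Since $h_T$ has mean zero,
$$\Psi_T(t)\ge\tfrac12\mathbb E_x|h_T|-2t>2\sigma_D.$$

**Case 2: $2\le u\le1000$.** Lemma A.2(a) gives $\sigma_{s-1}=O(\sigma_s/\sqrt n)$, so $t=O(\sigma_s)$ by (A.8). Since $m_s\ge\binom s2$, Lemma A.4(d) gives $\Psi_T(t)\ge c\sigma_s$. Since $m_{s-1}\ge D$, the same lemma gives, for each middle set,
$$\Psi_R(t)\le\Psi_R(0)\le C\sigma_{s-1}=o(\sigma_s).$$

**Case 3: $u>1000$ and $s\le n-4\log_2n$.** Put $z=t/\sigma_s$ and $v=\min(1/2,u/s)$. By (A.8) and Lemma A.2(a,b),
$$z^2/2\le1.1\,vn+o(1)\le0.992\ln m_s+\ln(n+1)+o(1).$$
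As $z=O(\sqrt n)$, estimate (A.5) gives
$$\Gamma_s(t)\ge c\,\sigma_s\,n^{-2}m_s^{-0.992}.$$
By Lemma A.2(a), the additive errors in Lemma A.4(d) for $r=s-2,s-1,s$ are $O(\sigma_sn^{3.5}/m_s)$. Their ratio to $\Gamma_s(t)$ is $O(n^{5.5}m_s^{-0.008})$. This tends to zero, because $m_s\ge\binom s{1000}\ge cn^{1000}$.

Put $\Sigma=\Gamma_s(t)+\Gamma_{s-2}(t)>0$. By Lemmas A.2(c) and A.4(d), the left side of (A.1) minus the right side is at least
$$\Big(1-\gamma-\frac{2(1+\gamma)}{2.01}-o(1)\Big)\Sigma>0.\tag{A.9}$$

**Case 4: $s>n-4\log_2n$.** Put $N=2^{n-s}<n^4$. Each of the four sets $R$ has $M=2^{n-|R|}\in\{N,2N,4N\}$. Lemma A.4(a) gives $|\mu_R-f_R|\le3\eta$. If $f_R(x)=1$, then $\mu_R(x)=1$. Otherwise $f_R(x)\le1-1/(2N)$. So no posterior mean lies in $[1-1/(4N),1)$, and on this interval all four values are proportional to $1-t$. We may therefore assume $t\le1-1/(4N)$.

Convexity of $I$ gives, for $0\le y<y+\delta\le1$,
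$$0\le I(y+\delta)-I(y)\le I(1)-I(1-\delta)\le\tfrac\delta2\ln(2e/\delta).\tag{A.10}$$
The smallest atom $y\ge t+1/(4N)$ of $X_M$ satisfies $y-t\le3/M$. By (A.4) and (A.10), its contribution alone shows that
$$B_M(t)\ge n^{-C}e^{-MI(t)}.\tag{A.11}$$
Since $M\le4n^4$, estimate (A.10) also shows that changing the argument by $O(\eta)$ changes $MI$ by $o(1)$. Consequently,
$$B_M(t-2\eta)-B_M(t+2\eta)\le4\eta\,\mathbb P(X_M\ge t-2\eta)\le8\eta\,e^{-MI(t)}=o(B_M(t)).$$
The functions $h_R-tw_R$ and $f_R-t$ differ by at most $2\eta$. Applying Lemma A.4(c) at $t\pm2\eta$ therefore gives
$$|\Psi_R(t)-B_M(t)|\le(\gamma+o(1))B_M(t)+O(n^52^{-n}).\tag{A.12}$$

Some middle set has $f_R(x)\ge t-3\eta$. Lemma A.4(b) and (A.10) imply $2NI(t)\le1.1n+o(1)$. By (A.11), $B_N(t)\ge n^{-C}e^{-0.55n}$. Since $0.55<\ln2$, the additive error in (A.12) is $o(B_N(t))$. Lemma A.3 now gives the lower bound (A.9), with $\Sigma=B_N(t)+B_{4N}(t)$.

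**The lower levels.** By Lemma A.1, all triples of level at least $D$ satisfy (2.1), for every convex $G$, throughout a neighborhood of $P_h$. We extend this property downward.

Suppose it holds for all levels at least $d\ge3$, and $h$ has no Fourier terms of degree below $d$. Replace $h$ by
$$h'=h+\delta\sum_{|U|=d-1}\chi_U.$$
For sufficiently small $\delta>0$, we have $fh'>0$, and $P_{h'}$ lies in the interior of the given neighborhood. A triple of level $d-1$ now has middle posterior means zero and $h'_T=\delta\chi_T$, so it is firm. Thus the property holds at $P_{h'}$ for all levels at least $d-1$, and $h'$ has no terms of degree below $d-1$. Continuing to level $2$ gives a nonempty open set of priors, as close to $P_h$ as we wish, under which the signals are universal complements.

Lemma A.4(a) gives $|2^nP_h(x)-1|\le3\eta<2^{-n/100}$, so the open set can be chosen to satisfy part 1 of the theorem. The construction succeeds with probability at least $1-e^{-cn}$ over $(f,\epsilon)$. Hence, for all but an $e^{-cn}$ fraction of $f$, it succeeds for some $\epsilon$. Finally, the fraction of $f$ with a trivial signal is at most $n2^{-2^{n-1}}$, which is absorbed by reducing $c$. $\square$

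# Bibliography

Jerry Anunrojwong. *Structure and Design of Informational Substitutes.* Undergraduate thesis, Harvard University, 2018.

Jerry Anunrojwong, Yiling Chen, Bo Waggoner, and Haifeng Xu. Computing equilibria of prediction markets via persuasion. *Web and Internet Economics (WINE)*, 2019. arXiv:2009.03607.

Tilman Börgers, Angel Hernando-Veciana, and Daniel Krähmer. When are signals complements or substitutes? *Journal of Economic Theory*, 148(1):165–195, 2013.

Yiling Chen and Bo Waggoner. Informational substitutes. *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2016. arXiv:1703.08636.

William Feller. Generalization of a probability limit theorem of Cramér. *Transactions of the American Mathematical Society*, 54:361–372, 1943.

Rafael Frongillo, Eric Neyman, and Bo Waggoner. Agreement implies accuracy for substitutable signals. arXiv:2111.03278, 2021.

Ryan O'Donnell and Rocco A. Servedio. Extremal properties of polynomial threshold functions. *Journal of Computer and System Sciences*, 74(3):298–312, 2008.

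Nidhish Shah, Shaurjya Mandal, and Asfandyar Azhar. All substitution is local. arXiv:2604.01443, 2026.

Michel Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.
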